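# LIMIT CYCLES OCCURRING IN THE BAUM–WELCH ITERATION WITH SMOOTH LOG CONCAVE DENSITIES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** This paper shows that the iteration of Baum, Petrie, Soules and Weiss [4] need not converge, even when every step is an exact and unique maximization and every density is smooth and strictly log concave. For a suitable sample and number of states, and a density arbitrarily close to the normal, an open set of starting points can have as its limit set a copy of any compact connected subset of a Euclidean space. In another example, a mixture of three components, convergence fails for an open set of samples, and hence with positive probability.

It is proved in [4] that limit points of the iteration are critical points of the likelihood. Section 3 of that paper leaves open whether limit cycles can occur when there are infinitely many critical points. Later work on the EM algorithm gives conditions under which the limit set is connected or is a single point [6], [11], [12]. For population normal mixtures see [3]. Boyles [6] found a sequence accumulating on a circle, but it is a generalized EM sequence, whose steps need not maximize. Vaida [11] found finite cycles, which cannot occur in the setting below. We know of no published example which answers the question of [4].

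Call a density $f$ *regular* if it is positive and $C^\infty$, with $(\log f)''<0$ everywhere. Given regular densities $f_1,\dots,f_s$, a stochastic matrix $A=(a_{ij})$ and a sample $y_1,\dots,y_T$ with $T\ge2$, put

$$P(\lambda)=\sum_x p(x,\lambda),\qquad p(x,\lambda)=a_{x_0}\prod_{t=1}^T\frac{a_{x_{t-1}x_t}}{\sigma_{x_t}}\,f_{x_t}\Big(\frac{y_t-m_{x_t}}{\sigma_{x_t}}\Big).\tag{1}$$

Write $L=\log P$ and $Q(\lambda,\lambda')=\sum_xp(x,\lambda)\log p(x,\lambda')$. The transformation $\mathcal T$ sends $\lambda$ to the maximizer of $Q(\lambda,\cdot)$ on the parameter space $\Lambda$. We take the initial distribution to be $a=(1,0,\dots,0)$, which reestimation would leave unchanged.

There are six *versions* of $\mathcal T$. The locations $m_i$ are always reestimated. The scales $\sigma_i$ are either reestimated or held at 1. The matrix $A$ is held fixed, or ranges over all positive stochastic matrices, or ranges over those with equal rows (a finite mixture).

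A *continuum* is a nonempty compact connected set. If an orbit stays in a compact subset of $\Lambda$, its steps tend to zero, so its limit set is a continuum. If the densities are also real analytic, the Łojasiewicz argument of [1], applied to (2) below, shows that the orbit converges. Our densities are therefore smooth but not analytic.

Flat winding ridges are a familiar source of nonconvergence for gradient methods [9], [1], [2], and we borrow that idea. See also [5] for convex examples. In those constructions the objective function is freely chosen. Here it must have the form (1), with strictly log concave factors which each involve only one location.

Section 2 gives a condition on $L$ which forces a prescribed limit set. In Section 3 we meet it with two states, the least possible number, and four observations. In Section 4 we realize every continuum, in all six versions, with one density near the normal. These examples use specially chosen samples. Section 5 uses a different mechanism, which survives perturbation of the sample.

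**2. A condition which determines the limit set.** We assume that each state has positive probability at some time $t\ge1$.

PROPOSITION 2.1. *Let $Z$ be a compact set of critical points of $P$. There is a constant $C$ such that, near $Z$,*

$$C^{-1}|\nabla L(\lambda)|\le|\mathcal T\lambda-\lambda|\le C|\nabla L(\lambda)|,\qquad L(\mathcal T\lambda)-L(\lambda)\ge C^{-1}|\mathcal T\lambda-\lambda|^2.\tag{2}$$

PROOF. Use the coordinates $A$, $1/\sigma_i$, $m_i/\sigma_i$, as in [10]. Then $\Lambda$ is convex and $Q(\lambda,\cdot)/P(\lambda)$ has negative definite Hessian. Its gradient at $\lambda'=\lambda$ is $\nabla L(\lambda)$. Hence $\mathcal T$ fixes $Z$ pointwise, and is smooth near $Z$ by the implicit function theorem. Taylor's formula about $\mathcal T\lambda$ gives the first two inequalities. It gives the third when combined with

$$L(\lambda')-L(\lambda)\ge[Q(\lambda,\lambda')-Q(\lambda,\lambda)]/P(\lambda),\tag{3}$$

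which is Jensen's inequality as used in [4, Theorem 2.1]. A smooth change of coordinates alters only $C$. ∎

Let $b(r)=e^{-1/r}$ for $r>0$, and $b(r)=0$ otherwise. Given a continuum $K\subset R^d$, choose points $v^j\in K$, indexed by the integers, such that $|v^{j+1}-v^j|\to0$ as $j\to+\infty$ and every tail is dense in $K$. This is possible because any two points of $K$ are joined by arbitrarily fine chains. Let $\chi_0\ge0$ be smooth with compact support and $\sum_j\chi_0(u-j)=1$. We call

$$g(r)=\sum_j\chi_0(\log(1/r)-j)\,v^j$$

a *guide* for $K$. Its set of limit values as $r\downarrow0$ is $K$, and $g^{(n)}(r)=O(r^{-n})$. Thus $bg$, extended by zero, is smooth.

THEOREM 2.1. *Let $g$ be a guide for $K$. Suppose that $\Lambda$ has smooth coordinates $(r,v,z)\in R\times R^d\times R^n$, $n\ge0$, on a neighborhood of $Z=\{0\}\times K\times\{0\}$, in which*

$$L=L^*-\Psi^\top H\Psi,\qquad\Psi=\big(b(r)^2,\ b(r)(v-g(r)),\ z\big).$$

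*Here $L^*$ is constant and $H$ is a smooth positive definite matrix function. Then $Z$ is the limit set of every orbit starting in some nonempty open set.*

PROOF. Put $G=L^*-L$. We work in a relatively compact neighborhood of $Z$ on which (2) holds and the eigenvalues of $H$ lie in $[1/C,C]$. Let

$$\Omega=\{0<r<r_0,\quad G<32C\,b(r)^4,\quad G<b(r_0)^4/C\}.$$

This open set contains $(r,g(r),0)$ for small $r>0$. Below, $b=b(r)$, and $o(\cdot)$ refers to $r_0\to0$. On $\Omega$ we have $v-g=O(b)$, $z=O(b^2)$ and $\nabla G=O(b^2)$. So $\Omega$ is close to $Z$, and the step $\Delta=\mathcal T\lambda-\lambda$ is $O(b^2)$.

We first show that $\mathcal T\Omega\subset\Omega$. The new coordinate $r^+$ is positive, since $b^2=o(r)$. As $G$ does not increase, the last condition defining $\Omega$ persists, and it implies $r^+<r_0$. Since $b'=o(1)$,

$$b(r^+)^4=b^4+o(b^3|\Delta|).\tag{4}$$

This preserves the middle condition when $G\le16Cb^4$.

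Suppose $G>16Cb^4$. Differentiation along the vector $E=(0,v-g,z)$ sends $\Psi$ to $\Psi-(b^2,0,0)$. By Schwarz's inequality,

$$\partial_EG\ge2G-2(CGb^4)^{1/2}-O(|E|)G\ge G.$$

As $|E|=O(b)$, we get $|\nabla G|\ge cb^3$ with $c>0$ independent of $r_0$. By (2), $G$ decreases by at least a fixed multiple of $b^3|\Delta|$. By (4), the middle condition again persists.

Next consider the vector $V=(r^2,\ r^2g'+v-g,\ 2z)$. We have $|V|=O(r)$ and $\partial_V\Psi=2\Psi$, so $\partial_VG=(4+o(1))G$. Hence the closure of $\Omega$ has no critical point with $r>0$.

Along an orbit in $\Omega$, (2) gives $\nabla G\to0$. Therefore $r_n\to0$, $z_n\to0$ and $v_n-g(r_n)\to0$. The intervals with endpoints $r_n,r_{n+1}$, for $n\ge n_0$, cover $(0,r_{n_0}]$. The oscillation of $g$ on the $n$th interval is $O(b(r_n)^2/r_n)$, which tends to zero. So the limit set of $g(r_n)$ is exactly $K$. ∎

**3. An example with two states.** With one state, $\mathcal T$ is constant. Two states already allow nonconvergence.

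THEOREM 3.1. *Let $s=2$, $a_{11}=a_{12}=\frac12$ and $a_{22}=1$, and let only the locations be reestimated. There are regular densities $f_1,f_2$ and a sample of length four such that all orbits starting in some nonempty open set have the same nondegenerate segment as limit set.*

PROOF. Write $(r,v)=(m_1,m_2)$. For $k=0,\dots,4$, let $\mu_k>0$ be the probability of the path which is in state 1 exactly up to time $k$. Put

$$(\pi_k)=(5,50,48,50,5),\qquad(\alpha_k)=(0,2,5,-6,-8),$$

$$(V_k(v))=(1+8v-40v^2,\ \ 1+6v+3v^2,\ \ 1-5v,\ \ 1-2v+v^2,\ \ 1).$$

Then $\sum\pi_kV_k=158$ and $\sum\pi_k\alpha_kV_k=0$ identically.

Let $g$ be a guide for a segment $K$ about 0, to be chosen below. Since $V_2,V_3,V_4$ span the polynomials of degree at most two, there are smooth functions $\varepsilon_k(r)$, vanishing to infinite order at 0, with $\varepsilon_0=\varepsilon_1=0$ and

$$\sum\pi_k\varepsilon_kV_k=-b^4-b^2(v-g)^2.$$

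Put $U_k(r)=1+\alpha_kr+\varepsilon_k(r)$. Then $\sum\pi_kU_kV_k=158-|\Psi|^2$.

Take $(y_1,\dots,y_4)=(\ell,2\ell,-2\ell,-\ell)$ with $\ell$ large. For $r,v$ near 0, prescribe

$$f_1(y_t-r)=F_t\,\frac{\pi_t\mu_{t-1}}{\pi_{t-1}\mu_t}\,\frac{U_t(r)}{U_{t-1}(r)},\qquad f_2(y_t-v)=F_t\,\frac{V_{t-1}(v)}{V_t(v)},\tag{5}$$

where $F_1=F_4=1$ and $F_2=F_3=e^{-5\ell/2}$. The products in (1) telescope, and $P$ is a constant multiple of $158-|\Psi|^2$.

It remains to extend (5) to regular densities. The values $(\log U_k)''(0)$ are $0,-4,-25,-36,-64$, and the values $(\log V_k)''(0)$ are $-144,-30,-25,-2,0$. So all the prescribed germs of $\log f_i$ have negative second derivative.

At $-2\ell,-\ell,\ell,2\ell$, the slopes of $\log f_1$ are $11,2,-2,-3$, and those of $\log f_2$ are $3,2,-2,-11$. For both functions the three chord slopes tend to $\frac52,0,-\frac52$ as $\ell\to\infty$. Thus for large $\ell$ each chord slope lies strictly between the slopes at its ends. This is the condition for filling a gap with a positive smooth function $-(\log f_i)''$ having the required mass, first moment and germs. We continue $\log f_i$ to the two tails with negative second derivative.

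On the middle gap, $\log f_i$ may be taken close to its chord, giving $\int f_i=O(\ell)$. It may also be taken close to the minimum of its two end tangents, making $\int f_i$ exponentially large in $\ell$. A convex combination of these two choices of $\log f_i$ gives $\int f_i=\ell^2$. Dividing both functions by $\ell^2$ changes $P$ only by a constant factor.

The choice of $\ell$ and $f_2$ does not involve $g$. Make it first, take $K$ inside the open interval on which (5) holds for $f_2$, and then construct $f_1$. Theorem 2.1 applies with a scalar $H$. ∎

**4. Arbitrary limit sets near a given density.** Let $f_0$ be a regular density with its maximum at 0, all of whose derivatives decrease faster than any power. The normal and logistic densities are examples.

THEOREM 4.1. *Let $K\subset R^d$ be a continuum, let $k\ge2$ and $\eta>0$, and put $s=k+2d+1$. There are a regular density $f$ with its maximum at 0, a sample, and a set $Z$ homeomorphic to $K$, with the following properties when $f_1=\dots=f_s=f$.*

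(i) *$|(\log f-\log f_0)^{(j)}|<\eta$ on the whole line, for $0\le j\le k$.*

(ii) *In each of the six versions, $Z$ is the limit set of every orbit starting in some nonempty open subset of $\Lambda$. When $A$ is held fixed, its entries are taken to be $1/s$.*

(iii) *Distinct points of $Z$ give distinct distributions for a single observation.*

PROOF. We alter $f_0$ near finitely many points, called letters, and write the sample as a word in these letters.

*The letters.* Put $h_j=(-1)^jf_0^{(j)}/(j!f_0)$ for $1\le j\le k$. Integration by parts shows that, under the density $f_0$,

$$Eh_j=0,\qquad E[yh_j]=\delta_{j1},\qquad E[y^2h_2]=1.$$

The vector of these means lies in the relative interior of the convex hull of the values of the integrands on $y\neq0$. So the same equations hold for a positive probability vector $\pi$ on a finite set $Y\not\ni0$, and we may take $|Y|\ge2s+6$. From now on $E$ denotes the mean under $\pi$, and functions on $Y$ are vectors.

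Choose vectors $\rho,\nu$ orthogonal to $1,h_1,\dots,h_k$ such that $\pi,\pi y,\pi y^2,\rho,\nu$ are independent. Replace $\pi$ by a nearby rational probability vector. Replace $\rho$ and $\nu$ by integer vectors with nearby directions, whose entries sum to 1 and to 0 respectively. By the independence, an arbitrarily small change of the $h_j$ then gives

$$Eh_j=0,\quad E[yh_j]=\delta_{j1},\quad E[y^2h_2]<1,\quad\rho\cdot h_j=\nu\cdot h_j=0,\tag{6}$$

with the $h_j$ independent. These adjustments leave $Y$ unchanged.

Choose further vectors $u_0$, $u_j,u_j'$ $(1\le j\le d)$ and $e_1,\dots,e_{s-1}$, which together with the $h_j$ are independent. Put $e_s=-\sum_{i<s}e_i$. We require them all to be orthogonal to $\pi,\pi y,\rho$. We also require the $u$'s to be orthogonal to $\nu$, and $\nu\cdot e_i=sa_i-1$. The size of $Y$ permits this.

*The density.* Name the states $1$, then $j+$ and $j-$ for $1\le j\le d$, and $k$ others. Choose distinct points $c_i$ and disjoint closed intervals $I_i\subset(-\delta,\delta)$ about them. Let $g$ be a guide for $K$, and let $0\le\theta\le1$. For $c_i+\xi\in I_i$ define

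$$\Phi(c_i+\xi)=e_i+\begin{cases}b(\xi)^2u_0-b(\xi)\sum_j\big(u_j+\theta g_j(\xi)u_j'\big),&i=1,\\ \pm\big(\xi u_j+\tfrac12\xi^2u_j'\big),&i=j\pm,\\ 0,&\text{otherwise.}\end{cases}$$

Extend $\Phi$ to the line by smooth cutoffs independent of $\theta$. With $1/\varepsilon$ a positive integer and $M_j=s^{-1}\sum_ic_i^j$, put

$$F(x)=1+\sum_{j=1}^k(x^j-M_j)h_j+\varepsilon\Phi(x)\in R^Y.$$

Let $\chi$ be smooth, equal to 1 on $[-1,1]$ and supported in $(-2,2)$. For $y\in Y$ and $|x|<2\delta$, set

$$f(y-x)=f_0(y-x)+\chi(x/\delta)\big[f_0(y)F_y(x)-f_0(y-x)\big].$$

Elsewhere set $f=f_0$. For small $\delta$ these intervals are disjoint and miss 0.

With the original $h_j$ and with $M_j=\varepsilon=0$, the bracket is a Taylor remainder of order $k+1$, so $f-f_0$ is $O(\delta)$ in $C^k$. We therefore choose $\delta$ first, then make the adjustments leading to (6) sufficiently fine, then take the $c_i$ close to 0, and then take $\varepsilon$ small. Uniformly in $\theta$, the function $f$ is then regular and satisfies (i) after division by its integral. That division does not affect $\mathcal T$, and we omit it.

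Put $\rho'=\rho+\nu/\varepsilon$, an integer vector with sum 1. The same choices give

$$\begin{gathered}EF(x)=1,\qquad E[yF'(x)]=1,\qquad E[y^2F''(c_i)]<2,\\ \rho\cdot F(x)=1,\qquad\rho'\cdot F(x)=sa_i\quad(x\in I_i).\end{gathered}\tag{7}$$

*The sample.* Fix a letter $y^*$, with indicator vector $\iota$. For a suitable large $T_0$, the matrix

$$T_0\,\pi\otimes\pi+(\iota-\rho')\otimes(\iota-\rho)$$

has positive integer entries, and its row and column sums are $T_0\pi$. An Euler circuit gives a cyclic word with these counts of consecutive pairs. Cut it between two consecutive letters $y^*$ to obtain a word $W_0$.

An Euler circuit on pairs, as in [7], likewise gives a cyclic word whose triples have frequencies $\pi\otimes\pi\otimes\pi$. Cut it in the same way to obtain $W_1$.

The sample is $W_0$ followed by $R$ copies of $W_1$. It begins with $y^*$, has letter frequencies exactly $\pi$, and has pair counts

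$$T\,\pi\otimes\pi+(\iota-\rho')\otimes(\iota-\rho)-\iota\otimes\iota.\tag{8}$$

Its triple frequencies tend to $\pi\otimes\pi\otimes\pi$ as $R\to\infty$.

*Coordinates.* Consider first the version in which everything is reestimated. Write $A=\mathbf 1w^\top+N$, where $w$ is the stationary distribution. Then $N\mathbf 1=0$ and $w^\top N=0$. Put $\tau_i=1/\sigma_i$, $\xi_i=m_i-c_i$, and

$$r=\xi_1,\quad v_j=\tfrac12(\xi_{j+}+\xi_{j-}),\quad X_j=\xi_{j+}-\xi_{j-}-b(r),\quad S_l=\sum_i(m_i^l-c_i^l),$$

for $j\le d$ and $1\le l\le k$. Let $z$ consist of the $X_j$, the $S_l$, the $\tau_i-1$, and the $w_i-1/s$ and $N_{ij}$ with $i,j<s$. The Jacobian of the $S_l$ in the last $k$ locations is a nonzero multiple of a Vandermonde determinant. So $(r,v,z)$ are coordinates near the origin, and they do not depend on $\theta$.

Introduce extra variables $\zeta=(\zeta_0,\dots,\zeta_d)$, and define

$$B_i(y)=\frac{\tau_if(\tau_i(y-m_i))}{f_0(y)}+\delta_{i1}\varepsilon\Big[(\zeta_0-b^2)u_0(y)+\sum_j\big(\zeta_j-b\,(v_j-\theta g_j)\big)u_j'(y)\Big],$$

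with $b$ and $g$ evaluated at $r$. Let

$$\mathcal L(\theta,r,v,z,\zeta)=\log\sum_xa_{x_0}\prod_ta_{x_{t-1}x_t}B_{x_t}(y_t).$$

This is smooth near the origin. On substituting $\zeta=(b^2,\,b\,(v-\theta g))$ it becomes $L$, up to an additive constant.

When every $\tau_i=1$, the definition of $\Phi$ gives

$$\sum_i(B_i-1)=\sum_lS_lh_l+\varepsilon\Big[\zeta_0u_0+\sum_j\big(X_ju_j+(\zeta_j+v_jX_j)u_j'\big)\Big].\tag{9}$$

The first term of $B_i(y)$ equals $\tau_iF_y(y-\tau_i(y-m_i))$. Its first two $\tau_i$-derivatives at 1 are $F-(y-m_i)F'$ and $(y-m_i)^2F''-2(y-m_i)F'$. So by (7), at $\tau_i=1$,

$$EB_i=1,\qquad\partial_{\tau_i}EB_i=0,\qquad\partial_{\tau_i}^2EB_i=E[y^2F''(m_i)]-2.\tag{10}$$

Put $p(y)=w^\top B(y)$ and $W=\operatorname{diag}w$. Let $\hat B_t=B(y_t)/p(y_t)$ for $t\ge1$, and $\hat B_0=W^{-1}a$. Define

$$q_t=\hat B_{t-1}^\top WN\hat B_t,\qquad q_t'=\hat B_{t-2}^\top WN\operatorname{diag}(\hat B_{t-1})N\hat B_t.$$

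Expand each factor $A$ as $\mathbf 1w^\top+N$. The matrix product splits at every factor $\mathbf 1w^\top$, and taking the logarithm gives

$$\mathcal L=T\,E\log p+\sum_{t=1}^T\big(q_t-\tfrac12q_t^2\big)+\sum_{t=2}^T\big(q_t'-q_{t-1}q_t\big)+O(|N|^3).\tag{11}$$

*First derivatives.* We claim that $\mathcal L$ and its differential vanish wherever $(z,\zeta)=0$. At such a point $N=0$, and $p\equiv1$ by (9), so $\mathcal L=0$. The differential of $E\log p$ equals that of $\sum w_iEB_i$, which vanishes by (10).

It remains to consider $\sum q_t$. Write $B^*=B(y^*)$. By (7), (8) and $dN\,\mathbf 1=0$, its differential is

$$a^\top dN\,B^*+\frac1s\Big[(B^*-sa)^\top dN\,(B^*-\mathbf 1)-B^{*\top}dN\,B^*\Big]=0.$$

*Second derivatives.* We claim that for large $R$ the Hessian of $\mathcal L$ in $(z,\zeta)$ is negative definite at the origin. Each summand in (11) involves at most three consecutive letters. So as $R\to\infty$, the Hessian divided by $T$ tends to the one computed with independent letters of law $\pi$.

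We have $E[B/p]=\mathbf 1+O(|z|+|\zeta|)$, while $\mathbf 1^\top WN=0$ and $N\mathbf 1=0$. Hence the means of $q_t$, $q_t'$ and $q_{t-1}q_t$ vanish to at least third order. The limiting Hessian is therefore the negative of

$$\frac1s\sum_i\big(2-E[y^2F''(c_i)]\big)(d\tau_i)^2+E(dp)^2+\frac1{s^2}E\big(B(y)^\top dN\,B(y')\big)^2,$$

where $y,y'$ are independent. All three terms are nonnegative.

Suppose they all vanish. Then $d\tau=0$ by (7). At the origin, $B_i-1-\varepsilon e_i$ lies in the span of the $h_j$. So $dp=0$ and (9) imply $\sum dw_i\,e_i=0$. Together with $\sum dw_i=0$ this gives $dw=0$, and then (9) gives $dS=dX=d\zeta=0$.

The functions $B_i$ are independent. Indeed, in a linear relation among them the mean shows that the coefficients sum to zero, and the $e_i$ show that the coefficients are equal. Thus the vectors $B(y)$ span $R^s$, and $dN=0$. This proves the claim, and we fix such an $R$.

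*Conclusion.* Taylor's formula with integral remainder now gives

$$\mathcal L=-(\zeta,z)^\top H\,(\zeta,z),$$

with $H$ smooth and positive definite for all sufficiently small $(\theta,r,v,z,\zeta)$. Fix $\theta>0$ so small that this range includes the points $(\theta,0,v,0,0)$ with $v\in\theta K$. Substituting for $\zeta$, we obtain the hypothesis of Theorem 2.1 for the continuum $\theta K$ and the guide $\theta g$. The other five versions arise by setting some coordinates of $z$ equal to zero. This proves (ii).

At a point of $Z$ an observation has density $s^{-1}\sum_if(y-m_i)$. The characteristic function of $f$ is nonzero near 0, so this density determines the set $\{m_i\}$. Since $m_i\in I_i$, it determines the point of $Z$. This proves (iii). ∎

COROLLARY 4.1. *In each version, as the number of states, the regular densities and the sample vary, the limit sets of orbits contained in compact subsets of $\Lambda$ are, up to homeomorphism, exactly the continua in Euclidean spaces.*

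For example, a circle occurs with seven states and a density whose logarithm is arbitrarily close in $C^2$ to that of the normal.

**5. An example with an open set of samples.** The preceding examples rest on exact identities involving the observations. The next one needs no such identities. Two components of a mixture nearly disappear and recover in turn, forever.

THEOREM 5.1. *Consider the mixture $\sum_{i=1}^3w_if(y-m_i)$, with weights and locations reestimated. There is a regular density $f$ such that, for every $T\ge2$, the following hold for all pairs (sample, starting point) in some nonempty open set.*

(i) *The likelihood tends to its global maximum, and the locations converge to three distinct points.*

(ii) *The limit set of the weights is a nondegenerate segment, with $w_2=0$ at one end and $w_3=0$ at the other.*

PROOF. We ignore the normalization of $f$.

*The density.* Let $f_0$ be positive, even and smooth, with $(\log f_0)''<0$. Let it be concave on $[-95,95]$ and equal to $100-|u|$ for $10\le|u|\le95$. Put $(c_1,c_2,c_3)=(-1,1,2)$ and

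$$f(u)=f_0(u)-\varphi(20-u),$$

where $\varphi\ge0$ is smooth and supported in $(-2,3)$. Near $c_1$ let $\varphi(x)=\varepsilon(x+1)^2$. For $i=2,3$, let $\varphi$ vanish at and just to the left of $c_i$, and for $j\ge2$ let

$$\varphi'(c_i+2^{-j})=\begin{cases}\varepsilon e^{-(j+2)^2},&j\equiv2i\pmod4,\\ \varepsilon e^{-j^2},&\text{otherwise.}\end{cases}$$

Call $j$ *exceptional* for $i$ in the first case. Between consecutive points, interpolate $\varphi'$ by rescaled copies of one monotone smooth step function. Then $\varphi$ is smooth and vanishes to infinite order at $c_2$ and $c_3$. We take $\varphi$ to be $\varepsilon$ times a fixed function, with $\varepsilon$ so small that $f$ is regular. Two properties will be used.

(a) Along the exceptional points $c_i+2^{-j}$, the ratio $\varphi'/\varphi$ tends to zero. Indeed $\varphi$ there is at least a constant times $2^{-j}e^{-(j+1)^2}$.

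(b) For small $h>0$, let $\rho_i(h)$ be the largest $r\le\frac14$ with $\varphi'(c_i+r)\le h$. Then $\rho_i(h)\to0$ as $h\to0$. Moreover, for at least one $i\in\{2,3\}$ we have $\varphi'(c_i+r)\le h$ on all of $[0,\rho_i(h)]$. To see this, let $\varepsilon e^{-(n+1)^2}\le h<\varepsilon e^{-n^2}$, and choose $i$ for which neither $n-1$ nor $n$ is exceptional. The prescribed values then exceed $h$ exactly when $j\le n$.

*The samples.* Start from $(20,-20)$ if $T$ is even, and from $(20,30,-188/3)$ if $T$ is odd. Append pairs $(30,-30)$ to reach length $T$. We treat all samples in a small neighborhood of this one, and the estimates below are uniform there. By translating the sample and the locations together, we may assume $y_1=20$.

For $x\in[-2,3]$,

$$f(y_t-x)=\ell_t(x)-\delta_{t1}\varphi(x),\qquad\ell_t(x)=100-|y_t|+x\operatorname{sgn}y_t.$$

The function $\sum\log\ell_t$ has its maximum $L^*$ at a point $c$ near 0. The function $\sum_tf_0(y_t-x)/\ell_t(c)$ equals $T$ on $[-2,3]$, is concave between the extreme observations, and decreases beyond them. So it never exceeds $T$. The inequality of the arithmetic and geometric means then gives $L\le L^*$ everywhere.

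Keep each $m_i$ near $c_i$, and write

$$\bar m=\sum w_im_i,\quad\bar\varphi=\sum w_i\varphi(m_i),\quad p_t=\ell_t(\bar m)-\delta_{t1}\bar\varphi,\quad\mu=\sum_t\ell_t'/p_t.$$

Then $L=\sum\log p_t$. With $\asymp$ denoting equality up to bounded positive factors,

$$L^*-L\asymp(\bar m-c)^2+\bar\varphi.\tag{12}$$

This vanishes on the closed segment $\Gamma=\{m_i=c_i\text{ for all }i,\ \bar m=c\}$. On $\Gamma$ we have $w_1>\frac13$, and the two ends are given by $w_2=0$ and $w_3=0$.

*The transformation.* We use the gradient function of [8],

$$D(x)=\sum_t\frac{f(y_t-x)}{p_t}=T+\mu(x-\bar m)-\frac{\varphi(x)-\bar\varphi}{p_1}.$$

The new location $m_i^+$ maximizes $\sum_tp_t^{-1}f(y_t-m_i)\log f(y_t-\cdot)$. By the mean value theorem,

$$w_i^+=w_iD(m_i)/T,\qquad m_i^+=m_i+k_i\big(\mu-\varphi'(m_i)/p_1\big),\tag{13}$$

where $k_i>0$ is continuous up to the boundary of the simplex.

Put $\kappa_t=\ell_t'/\ell_t(c)$, $S=\sum\kappa_t^2$ and $x_i=c_i-c$. Then $\sum\kappa_t=0$, and on $\Gamma$

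$$\frac1{k_i}=\sum_t\frac{\kappa_t^2}{1+\kappa_tx_i}+\frac{\varphi''(c_i)}{p_1}.\tag{14}$$

Since $S=\sum\kappa_t(\kappa_t-x_iS/T)$, Schwarz's inequality gives

$$S^2k_i\le\sum_t(\kappa_t-x_iS/T)^2(1+\kappa_tx_i)=S+x_i\sum_t\kappa_t^3-x_i^2S^2/T.$$

The inequality is strict for $i=1$. Averaging, and using $\sum w_ix_i=0$, we find that on $\Gamma$

$$V:=\sum_iw_i(k_i+x_i^2/T)<1/S.\tag{15}$$

*An invariant region.* Put $r_i=m_i-c_i$, and

$$u=\varphi'(m_1)/\ell_1(c),\qquad J=\sum_{i=2,3}w_i\big(\varphi(m_i)+\varphi'(m_i)\big).$$

Suppose that $\mu$ and all the $r_i$ are positive, so that $u,J>0$. Let $o(1)$ denote quantities which are uniformly small near $\Gamma$, and let $\Delta$ denote the change in one step.

By (14), the number $\beta=k_1\varphi''(c_1)/p_1$, evaluated on $\Gamma$, lies in $(0,1)$. By (13),

$$u^+=(\beta+o(1))\mu+(1-\beta+o(1))u>0.\tag{16}$$

Now $\Delta\bar m=\sum w_i^+\Delta m_i+\sum(m_i-\bar m)\Delta w_i$. Substitute (13), and use $w_i^+=(1+o(1))w_i$, $\varphi(m_1)=o(1)u$, and $m_i-\bar m>\frac12$ for $i=2,3$. This gives

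$$\Delta\bar m=(V+o(1))\mu-(w_1k_1+o(1))u-\tilde J,\qquad\tilde J\asymp J.$$

In the same way $\Delta\bar\varphi=o(1)(\mu+u+J)$. Finally $\Delta\mu=-(S+o(1))\Delta\bar m+O(|\Delta\bar\varphi|)$. By (15), the coefficients of $\mu$ and $u$ in the resulting expression for $\mu^+$ are positive. So, for some $c_0>0$,

$$\mu^+\ge c_0J.\tag{17}$$

Choose a small $r^*>0$. Since $\varphi''(c_i)=0$ for $i=2,3$, (13) gives, for these $i$ and for $r_i,\rho\in[0,r^*]$,

$$r_i^+-\rho=\vartheta\,(r_i-\rho)+k_i\big(\mu-\varphi'(c_i+\rho)/p_1\big),\qquad\tfrac12\le\vartheta\le\tfrac32.\tag{18}$$

Then choose a small $\gamma_0>0$, and let $\Omega$ be the set on which

$$w_i>0,\quad0<r_i<r^*\quad(i=1,2,3),\qquad\mu>0,\qquad L>L^*-\gamma_0.$$

These conditions are open in the sample and the parameter jointly. They are met near an interior point of $\Gamma$ by taking the $r_i$ small and positive and $\bar m$ slightly below $c$.

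By (12), the quantities $\bar m-c$, $r_1$ and $\mu$ are $O(\gamma_0^{1/2})$ on $\Omega$, and hence so is $r_1^+$. Therefore (16), (17), and (18) with $\rho=0$ and $\rho=r^*$ show that $\mathcal T\Omega\subset\Omega$.

*The likelihood tends to $L^*$.* Fix an orbit in $\Omega$, and put $\gamma=L^*-\lim L$. By (3), the increase of $L$ in one step is at least a constant times $|\Delta w|^2+(\Delta m_1)^2$. So at every limit point $D(m_1)=T$ and $D'(m_1)=0$, that is,

$$\bar\varphi=\varphi(m_1)+p_1\mu(\bar m-m_1),\qquad\varphi'(m_1)=p_1\mu.$$

Hence at such a point $\varphi(m_1)=O(\mu^2)$ and $\bar\varphi\asymp\mu$. The definition of $\mu$ then gives $\bar m-c=O(\mu)$. By (12), all limit values of $\mu$ lie in $[\gamma/C,C\gamma]$, where $C$ does not depend on $r^*$ or $\gamma_0$.

Suppose that $h>0$ is small and that eventually $p_1\mu\le h/2$. Then, for $i=2,3$, eventually $r_i\le\rho_i(h)$. Indeed, above $\rho_i(h)$ the coordinate $r_i$ falls by at least a fixed amount at each step, and by (18) it cannot return above $\rho_i(h)$.

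If $\gamma>0$, this applies with $h=400C\gamma$, since $p_1<100$. For the index $i$ given by (b), we eventually have $\varphi(m_i)\le hr^*$, and therefore

$$D(m_i)-T\ge\frac{\gamma}{4C}-\frac{400C\gamma r^*}{p_1}\ge\frac\gamma{8C},$$

provided $r^*$ was chosen small enough. By (13), $w_i$ then grows geometrically forever, which is impossible. Thus $\gamma=0$ and $\mu\to0$. The preceding paragraph now applies to every small $h$, so $r_2,r_3\to0$. By (12) the orbit approaches $\Gamma$. This proves (i).

*The weights oscillate.* Fix $i\in\{2,3\}$, and let $\rho=2^{-j}$ with $j$ large and exceptional for $i$. Let $n+1$ be the first time at which $r_i<\rho$. At time $n$, (18) forces $p_1\mu<\varphi'(c_i+\rho)$. At time $n-1$ we have $r_i\ge\rho$, so (17) gives

$$\mu^{(n)}\ge c_0\,w_i^{(n-1)}\varphi(c_i+\rho).$$

By (a), $w_i^{(n-1)}\to0$ as $j\to\infty$. Thus both ends of $\Gamma$ are limit points. The steps tend to zero, so the limit set is connected, and it is therefore all of $\Gamma$. ∎

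COROLLARY 5.1. *Let $f$ be as in Theorem 5.1. Draw $T\ge2$ independent observations from any finite location mixture of $f$, and draw the starting point independently from any positive density on $\Lambda$. With positive probability, the three-component iteration does not converge.*

We do not claim that this probability stays bounded below as $T\to\infty$.
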